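\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,tcolorbox}
\allowdisplaybreaks
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[1]{\langle #1\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\title{Single-Loop Stochastic Implicit Differentiation Clips Itself:\\ Sharp High-Probability Rates under Heavy-Tailed Lower-Level Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The existing analysis of Single-loop Stochastic Approximate Implicit Differentiation (SSAID) assumes that the lower-level iterate is stable in mean square. We ask whether the algorithm needs this. Suppose that the lower-level gradient has only a $p$-th moment, $p\in(1,2]$, so that the mean-square tracking error can be infinite. We prove that unmodified SSAID brings the average of $\norm{\nabla\Phi(x_k)}^2$ below $\epsilon$ with probability $1-\delta$ in
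\[
\Theta\Big(\epsilon^{-2-\frac{p(2-p)}{2(p-1)}}+\epsilon^{-1-\frac{p}{2(p-1)}}\log\tfrac1\delta\Big)
\]
iterations, where the lower bound covers every constant tuning. The cost of confidence is thus logarithmic, although nothing is clipped or normalized. At $p=2$ the bound is $\cO((\kappa^9+\kappa^8\log\frac1\delta)\epsilon^{-2})$. For $p<2$ the best rate requires two timescales: a fixed ratio of step sizes costs $\Theta(\epsilon^{-p/(p-1)})$. With one more derivative, the first exponent improves to $\frac{3p-2}{2(p-1)}$, that of clipped SGD on single-level problems, and our bounds match up to one logarithm.
\end{abstract}

\section{Introduction}

Hyperparameter optimization and meta-learning lead to stochastic bilevel problems of the form
\begin{equation}\label{eq:prob}
\min_{x\in\R^{d_x}}\Phi(x)=f(x,y^*(x)),\qquad y^*(x)=\arg\min_{y\in\R^{d_y}}g(x,y).
\end{equation}
Here $f=\EE_\xi F(\cdot\,;\xi)$ may be nonconvex, and $g=\EE_\zeta G(\cdot\,;\zeta)$ is strongly convex in $y$ with condition number $\kappa$.

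Approximate Implicit Differentiation (AID) estimates $\nabla\Phi$ from approximate solutions of the lower-level problem and of a linear system. Multi-loop methods refine both before moving $x$ \cite{gw,jyl,am}. SSAID takes one stochastic step on each, with step sizes $\alpha$ and $\eta$, and then moves $x$ with step size $\beta$. Zhou, Luo, Dai and Ye \cite{zhou} give it the complexity $\cO(\kappa^{14}\epsilon^{-2})$ in expectation.

Their analysis treats the two auxiliary variables very differently. The linear-system iterate is shown to be bounded on every sample path. The lower-level iterate is assumed to stay in a root-mean-square stability region, and its gradient is the only oracle whose noise can be unbounded. This suggests a question: \textbf{how much of the tail of the lower-level iterate reaches the upper level?}

One might expect all of it to. The lower-level update is plain SGD, which under moment assumptions alone pays a power of $1/\delta$ for confidence $1-\delta$ \cite{fhl}. High-probability analyses of bilevel methods accordingly assume sub-Gaussian lower-level noise \cite{slip} or clip that noise \cite{liuluo,rq}. We show that SSAID needs neither. An outlier of size $R$ displaces $y$ by $\alpha R$. This disturbs the hypergradient by a bounded amount for about $\kappa\alpha^{-1}\log(1+\kappa\alpha R)$ iterations. Above a threshold of order $1/\alpha$, the upper level therefore sees only the logarithm of the outlier.

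\paragraph{Contributions.}
\begin{itemize}
\item \textbf{High probability without clipping.} With a $p$-th moment and no stability hypothesis, the average squared hypergradient is, with probability $1-\delta$, at most of order
\[
\frac1{\beta K}+\alpha^{2(p-1)/p}+\beta\alpha^{p-2}+\frac{\log(2/\delta)}{\alpha K}.
\]
Theorem~\ref{thm:main} makes the dependence on $\kappa$ explicit. Theorem~\ref{thm:smooth} improves the second term for smoother problems.
\item \textbf{Matching lower bounds.} No constant tuning improves the resulting complexity in $\epsilon$ or $\delta$, and for $p<2$ a single timescale is polynomially slower (Theorem~\ref{thm:lower}). When $\beta\le\alpha$, the new exponent persists even if the best iterate can be selected for free (Theorem~\ref{thm:best}).
\item \textbf{Technical methodology.} We couple the algorithm with copies in which $x$ is frozen. This reduces it to deterministic inequalities driven by one scalar per block of iterations. We then charge each block to a single past outlier.
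\end{itemize}

\section{Related Work}

All rates below are converted to the criterion $\norm{\nabla\Phi}^2\le\epsilon$. With bounded variance, stocBiO \cite{jyl} and AmIGO \cite{am} need $\tilde\cO(\kappa^9\epsilon^{-2})$ samples in expectation; see \cite{cjz} for lower bounds. Up to the order of its updates, SSAID is the SOBA method of \cite{soba}. Single-loop rates $\cO(\epsilon^{-2})$ in expectation appear in \cite{soba,masoba,zhou}. SLIP \cite{slip} attains $\tilde\cO(\epsilon^{-2})$ with high probability, using normalized momentum and sub-Gaussian lower-level noise. Under $p$-th moments, N$^2$SBA \cite{liuluo} attains $\tilde\cO(\epsilon^{-(2p-1)/(p-1)})$ with nested loops, clipping and normalization. The two-timescale method of \cite{rq} obtains a logarithmic cost of confidence by clipping the lower-level gradient.

For single-level problems, clipped SGD has the optimal complexity $\epsilon^{-(3p-2)/(2(p-1))}$ \cite{zhang}. Plain SGD has complexity $\epsilon^{-p/(p-1)}$, with a further factor polynomial in $1/\delta$ \cite{fhl}.

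Several of our tools come from elsewhere. The pathwise bound on the linear-system iterate is from \cite{zhou}, and the potential $\norm{\cdot}^p$ is used as in \cite{fhl}. Averaging over blocks and then limiting the influence of each block is the median-of-means principle \cite{ny}. Obtaining exponential moments from a logarithmic influence function is Catoni's idea \cite{catoni}. The effect of smoothness in the fast variable on two-timescale rates is studied, with finite variance, in \cite{sa}. Our last construction spends a fresh coordinate on each noise event, as in \cite{ds}.

\paragraph{Comparison with Our Result.}
We know of no earlier $\cO(\epsilon^{-2}\log(1/\delta))$ bound for \eqref{eq:prob} whose lower-level noise has only a finite variance. For every $p$, our exponent is smaller than that of \cite{liuluo}: at $p=3/2$ it is $2.75$ against $4$. The settings differ, however. N$^2$SBA uses only gradients and allows heavy tails at both levels, whereas we keep the Hessian-vector products and sample-wise regularity of \cite{zhou}. Our lower bounds concern SSAID and are not minimax bounds; at $p=2$, variance reduction is faster in expectation \cite{yjl}. Appendix~\ref{app:table} tabulates the comparison.

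\section{Background and Algorithm}

\textbf{Gradient Estimation.} Implicit differentiation of $\nabla_yg(x,y^*(x))=0$ gives
\[
\nabla\Phi(x)=\nabla_xf-\nabla^2_{xy}g\;v^*(x),\qquad v^*(x)=[\nabla^2_{yy}g]^{-1}\nabla_yf,
\]
with all derivatives taken at $(x,y^*(x))$.

\textbf{SSAID Algorithm.} Algorithm~\ref{alg} tracks $w^*(x)=(y^*(x),v^*(x))$ by a state $w_k=(y_k,v_k)$. It is the algorithm of \cite{zhou} with shifted indices. An iteration makes a constant number of oracle calls, so we count iterations.

\begin{algorithm}[h]
\caption{SSAID}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} step sizes $\alpha,\eta,\beta$ and initial points $x_0,y_0,v_0$
\FOR{$k=0,1,\dots$}
\STATE Draw independent samples $\pi_k,\zeta_k,\zeta_k'$ for $G$ and $\xi_k,\xi_k'$ for $F$
\STATE $y_{k+1}=y_k-\alpha\nabla_yG(x_k,y_k;\pi_k)$
\STATE $v_{k+1}=(I-\eta\nabla^2_{yy}G(x_k,y_{k+1};\zeta_k'))v_k+\eta\nabla_yF(x_k,y_{k+1};\xi_k')$
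\STATE $h_k=\nabla_xF(x_k,y_{k+1};\xi_k)-\nabla^2_{xy}G(x_k,y_{k+1};\zeta_k)v_{k+1}$
\STATE $x_{k+1}=x_k-\beta h_k$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Analysis}

We state the assumptions and lemmas first, and then the upper and lower bounds. The proofs are in the appendices.

\subsection{Definitions and Assumptions}

We measure stationarity by $A_K=\frac1K\sum_{k<K}\norm{\nabla\Phi(x_k)}^2$. Dividing $F$ and $G$ by a constant and multiplying the step sizes by it leaves the iterates unchanged. We use this to bound all Lipschitz constants by one.

\begin{assumption}\label{as:reg}
For every sample, $G(x,\cdot\,;\zeta)$ is $(1/\kappa)$-strongly convex, and $F$, $\nabla F$, $\nabla_yG$, $\nabla^2_{xy}G$, $\nabla^2_{yy}G$ are $1$-Lipschitz in $(x,y)$. The sampled derivatives are unbiased. Moreover, $\Phi(x_0)-\inf\Phi\le\Delta$ and $\norm{v_0}\le\kappa$.
\end{assumption}

\begin{assumption}\label{as:mom}
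For some $p\in(1,2]$ and $\sigma\ge1$, we have $\EE\norm{\nabla_yG(x,y^*(x);\zeta)}^p\le\sigma^p$ for all $x$.
\end{assumption}

With $v_0=0$, the hypotheses of \cite{zhou} imply these with $p=2$. The next assumption is needed only for the improved rate.

\begin{assumption}[Order $r$]\label{as:r}
Let $r\in[1,p]$. For each $\Psi\in\{\nabla f,\nabla^2_{xy}g,\nabla^2_{yy}g\}$ and each $x$, there is a linear map $\mathcal L$ with $\norm{\mathcal L}\le1$ such that, for all $e$,
\[
\norm{\Psi(x,y^*(x)+e)-\Psi(x,y^*(x))-\mathcal Le}\le2\norm e^r .
\]
\end{assumption}

For $r=1$ this follows from Assumption~\ref{as:reg}. It holds with $r=p$ if these maps have $1$-Lipschitz derivatives, the kind of smoothness assumed in \cite{soba}.

Unless stated otherwise, $C$ and $c$ are positive absolute constants that may change from line to line. In all lemmas and upper bounds, Assumptions~\ref{as:reg} and~\ref{as:mom} hold and
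\begin{equation}\label{eq:steps}
\eta=\alpha\le\frac1{2\kappa},\qquad 0<\beta\le c_0\kappa^{-4}\alpha,
\end{equation}
where $c_0$ is a sufficiently small absolute constant. We write
\[
\theta=\frac{p-1}p,\quad a=\frac\alpha\kappa,\quad n=\Big\lceil\frac5a\Big\rceil,\quad\lambda=n\beta,\quad\gamma=24\kappa^3\lambda,\quad B=2\kappa,
\]
and $\norm{(y,v)}_*=4\kappa^2\norm y+\norm v$. Note that $n\le6/a$, $(1-a/2)^n\le1/8$ and $\gamma\le144c_0$.

\begin{definition}[Driven and frozen runs]
A \emph{driven run} executes lines 3--6 of Algorithm~\ref{alg} along an arbitrary sequence $(x_j)$, from a state with $\norm{v_0}\le\kappa$. The \emph{frozen run at $x$} is the driven run with $x_j\equiv x$ and $w_0=w^*(x)$. Its variables carry tildes.
\end{definition}

\subsection{Useful Lemmas}

The first lemma collects bounds from \cite{gw,zhou} in our normalization.

\begin{lemma}\label{lem:basic}
Every driven run has $\norm{v_j}\le\kappa$ and $\norm{h_j}\le B$. Also $\norm{v^*}\le\kappa$ and $\norm{\nabla\Phi}\le B$. The maps $\nabla\Phi$ and $w^*$ are $8\kappa^3$-Lipschitz, the latter into $\norm\cdot_*$.
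\end{lemma}

\begin{lemma}[Coupling]\label{lem:couple}
Let two driven runs use the same samples, with $\norm{x_i-x_i'}\le D$ for all $i\le j$. Then
\begin{align*}
\norm{w_{j+1}-w_{j+1}'}_*&\le(1-a/2)^{j+1}\norm{w_0-w_0'}_*+16\kappa^3D,\\
\norm{h_j-h_j'}&\le(1-a/2)^{j+1}\norm{w_0-w_0'}_*+18\kappa^3D .
\end{align*}
\end{lemma}

\begin{remark}
Lemma~\ref{lem:couple} holds on every sample path, however large the noise. Moment estimates are therefore needed only for frozen runs.
\end{remark}

\subsection{Convergence Analysis}

The argument has four steps.
\begin{itemize}
\item \textbf{Lower level.} We bound the $p$-th moment of the error of a frozen run.
\item \textbf{Linear system.} We summarize $n$ steps of a frozen run by one scalar $Z$.
\item \textbf{Hypergradient.} We show that each $Z$ affects the true algorithm through a logarithm.
\item \textbf{Stationarity.} We insert exponential bounds for these logarithms into a descent inequality.
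\end{itemize}

\subsubsection{Bounding Lower-level Error}

\begin{lemma}\label{lem:y}
For all $x$ and $j$, the frozen run at $x$ satisfies $\EE\norm{\tilde y_j-y^*(x)}^p\le36(\kappa\sigma a^\theta)^p$.
\end{lemma}

\subsubsection{Bounding Linear System Error}

Define the \emph{innovation} of the frozen run at $x$ by
\[
Z=\norm{\tilde w_n-w^*(x)}_*+\max_{j\le n}\frac1n\Big\|\sum_{i<j}\big(\tilde h_i-\nabla\Phi(x)\big)\Big\|.
\]

\begin{lemma}\label{lem:Z}
For all $x$, we have $(\EE Z^p)^{1/p}\le C\kappa^3\sigma a^\theta$. Under Assumption~\ref{as:r}, we also have $\norm{\EE\tilde h_j-\nabla\Phi(x)}\le C_{\kappa,\sigma}\alpha^{r\theta}$ for all $j$, where $C_{\kappa,\sigma}$ depends only on $\kappa$ and $\sigma$.
\end{lemma}

\subsubsection{Controlling Hypergradient Estimation Quality}

Block $t$ consists of iterations $tn,\dots,tn+n-1$, and $\cF_t$ is generated by the samples of earlier blocks. Put $X_t=x_{tn}$, $\Gamma_t=\norm{\nabla\Phi(X_t)}$, $R_t=\norm{w_{tn}-w^*(X_t)}_*$, and
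\[
\bar E_t=\frac1n\sum_{i<n}\big(h_{tn+i}-\nabla\Phi(X_t)\big),\qquad
E_t=\max_{j\le n}\frac1n\Big\|\sum_{i<j}\big(h_{tn+i}-\nabla\Phi(X_t)\big)\Big\|.
\]
Let $Z_t$ be the innovation of the frozen run at $X_t$ that uses the samples of block $t$, and let $Z_{-1}=R_0$. Finally, set
\[
U_t=\frac{16Z_t}B,\qquad\ell_t=\log(1+U_t),\qquad V_t=\max_{-1\le i\le t}2^{i-t}U_i,\qquad u_t=2B\min\{1,V_t\}.
\]
For $t\ge0$, $U_t$ is $\cF_{t+1}$-measurable, and Lemma~\ref{lem:Z} gives
\begin{equation}\label{eq:U}
\EE[U_t^p\mid\cF_t]\le\bar s^{\,p},\qquad\bar s=C\kappa^2\sigma a^\theta .
\end{equation}
Below, $T\ge1$ is fixed and an unmarked sum runs over $0\le t<T$.

\begin{lemma}[Block errors]\label{lem:block}
Let $\bar\Gamma_t=\sum_{i=0}^t4^{i-t}\Gamma_i$, so that $\sum\bar\Gamma_t^2\le2\sum\Gamma_t^2$. On every sample path,
\begin{gather}
R_t\le2BV_t+16\gamma\bar\Gamma_t,\qquad E_t\le u_t+16\gamma\bar\Gamma_t,\label{eq:RE}\\
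\sum\Gamma_t^2\le\frac\Delta\lambda-\sum\ip{\nabla\Phi(X_t),\bar E_t}+C\gamma\sum(\Gamma_t^2+u_t^2),\label{eq:desc}\\
\frac1n\sum_{k<nT}\norm{\nabla\Phi(x_k)}^2\le C\sum(\Gamma_t^2+\gamma u_t^2).\label{eq:within}
\end{gather}
\end{lemma}

For $\gamma'\in(0,1]$, define $\cW_{\gamma'}(U)=\min\{\log(1+U),\,\gamma'\log^2(1+U)\}$.

\begin{lemma}[Logarithmic influence]\label{lem:log}
On every sample path, and for all $\gamma',\vartheta\in(0,1]$,
\begin{gather}
\gamma'\sum\min\{1,\vartheta V_t\}^2\le C\Big(\ell_{-1}+\sum\cW_{\gamma'}(\vartheta U_t)\Big),\label{eq:sq}\\
\sum\Gamma_tu_t\le CB\sum\Gamma_t\ell_t+CB^2\Big(\ell_{-1}+\sum\cW_\gamma(U_t)\Big)+C\gamma\sum\Gamma_t^2.\label{eq:cross}
\end{gather}
\end{lemma}

\begin{remark}
Applying Young's inequality to $\Gamma_tu_t$ would leave $u_t^2$, whose mean can be of order $\alpha^{p-1}$. In \eqref{eq:cross} each outlier is paired with the gradient from just before it arrived, so only its first moment enters at leading order. The truncated second moment carries the factor $\gamma\asymp\kappa^4\beta/\alpha$. This is why separating the timescales helps.
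\end{remark}

\begin{lemma}[Concentration]\label{lem:conc}
For fixed $\gamma',\vartheta\in(0,1]$, each of the following holds with probability at least $1-\delta$:
\[
\sum\Gamma_t\ell_t\le\bar s\sum\Gamma_t+B\log\frac1\delta,\qquad
\sum\cW_{\gamma'}(\vartheta U_t)\le C\gamma'(\vartheta\bar s)^pT+2\log\frac1\delta .
\]
\end{lemma}

\subsubsection{Convergence Rate to Stationarity}

Write $\Lambda=\log(1/\delta)+\log(2+\kappa\norm{y_0-y^*(x_0)})$.

\begin{tcolorbox}
\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:reg} and~\ref{as:mom} and condition \eqref{eq:steps}, for all $K\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
A_K\le C\left(\frac\Delta{\beta K}+\kappa^6\sigma^2\Big(\frac\alpha\kappa\Big)^{2\theta}+\kappa^{7+p}\sigma^p\beta\alpha^{p-2}+\frac{\kappa^3\Lambda}{\alpha K}\right).
\]
\end{theorem}
\end{tcolorbox}

Substituting step sizes gives the complexity.

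\begin{corollary}\label{cor}
For $\epsilon\le1$, take $\eta=\alpha=\kappa\big(c\sqrt\epsilon/(\kappa^3\sigma)\big)^{1/\theta}$ and $\beta=c\kappa^{-4}\alpha(\sqrt\epsilon/\kappa)^{2-p}$. Then $\PP(A_K\le\epsilon)\ge1-\delta$ whenever
\[
K\ge\frac1\epsilon\Big(\frac{C\kappa^3\sigma}{\sqrt\epsilon}\Big)^{\frac p{p-1}}\left[\kappa^3\Delta\Big(\frac\kappa{\sqrt\epsilon}\Big)^{2-p}+\kappa^2\Lambda\right].
\]
At $p=2$ the right side is $\cO(\sigma^2(\kappa^9\Delta+\kappa^8\Lambda)\epsilon^{-2})$.
\end{corollary}

Integrating the tail in Theorem~\ref{thm:main} gives the same bound for $\EE A_K$, without $\log(1/\delta)$. This covers the uniformly sampled iterate of \cite{zhou}.

\begin{theorem}\label{thm:smooth}
Suppose that Assumption~\ref{as:r} also holds. With probability at least $1-\delta$,
\[
A_K\le C_{\kappa,\sigma}\left(\frac\Delta{\beta K}+\alpha^{2r\theta}+\Big(\beta\alpha^{p-2}+\frac\Lambda{\alpha K}\Big)\log\frac\alpha\beta\right).
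\]
For fixed problem constants and $\epsilon,\delta\le1/2$, suitable choices $\alpha\asymp\epsilon^{1/(2r\theta)}$ and $\beta\asymp\epsilon\alpha^{2-p}/\log(1/\epsilon)$ therefore give complexity $\cO(K_r\log(1/\epsilon))$, where
\[
K_r=\epsilon^{-2-\frac{p(2-p)}{2r(p-1)}}+\epsilon^{-1-\frac p{2r(p-1)}}\log\frac1\delta .
\]
\end{theorem}

\begin{remark}
Corollary~\ref{cor} gives $\cO(K_1)$ with no extra logarithm. At $r=p$, the first term of $K_r$ is $\epsilon^{-(3p-2)/(2(p-1))}$. The corresponding $1/\alpha\asymp\epsilon^{-1/(2(p-1))}$ is the threshold at which clipping has bias $\sqrt\epsilon$.
\end{remark}

\subsection{Lower Bounds}

Let $\mathcal C_r$ be the class of instances that satisfy Assumptions~\ref{as:reg}--\ref{as:r} with $\kappa=\sigma=\Delta=1$, $v_0=0$ and $\norm{y_0-y^*(x_0)}\le1$. The constants $c_p,\epsilon_p>0$ depend only on $p$.

\begin{tcolorbox}
\begin{theorem}\label{thm:lower}
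Let $p\in(1,2]$, $r\in[1,p]$, $\epsilon\le\epsilon_p$ and $\delta\le1/10$. Suppose that SSAID with step sizes $\alpha,\eta,\beta\in(0,1/2]$ satisfies $\PP(A_K>\epsilon)\le\delta$ on every instance in $\mathcal C_r$. Then $K\ge c_pK_r$. If moreover $\beta\ge\lambda_0\alpha$ with $\lambda_0\in(0,1]$, then $K\ge c_p\lambda_0^{1/(p-1)}\epsilon^{-p/(p-1)}$.
\end{theorem}
\end{tcolorbox}

For fixed $\delta$ and a small fixed ratio $\beta/\alpha$, Theorem~\ref{thm:main} with $\alpha\asymp\epsilon^{1/(p-1)}$ attains the last bound.

An average of squares can be dominated by rare excursions, so one might hope that the best iterate converges faster. In the worst case it does not.

\begin{theorem}\label{thm:best}
Let $p\in(1,2)$, $\epsilon\le\epsilon_p$, $0<\beta\le\alpha\le1/2$ and $\eta>0$. If $K\le c_p\epsilon^{-2-\frac{p(2-p)}{2(p-1)}}$, then on some instance in $\mathcal C_1$,
\[
\PP\Big(\min_{k<K}\norm{\nabla\Phi(x_k)}^2>\epsilon\Big)\ge\frac12 .
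\]
\end{theorem}

\section{Conclusion}

SSAID does not need a lower-level iterate that is stable in mean square. Sample-wise contraction and a bounded hypergradient turn polynomial tails at the lower level into exponential tails for the stationarity measure. We determined the resulting complexity in $\epsilon$ and $\delta$ for constant step sizes, and showed that a single timescale attains it at fixed confidence exactly when $p=2$.

\textbf{Future Research Directions:} 1) Remove the logarithm in Theorem~\ref{thm:smooth}. 2) Extend the lower bounds to varying step sizes and to the dependence on $\kappa$. 3) Determine what survives when only $g$, and not each sample, is strongly convex.

\appendix

\section{Proofs of Lemmas \ref{lem:basic} and \ref{lem:couple}}

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
Assumption~\ref{as:reg} gives $\norm{\nabla F}\le1$, $\norm{\nabla^2_{xy}G}\le1$ and $\norm{I-\alpha\nabla^2_{yy}G}\le1-a$. By induction, $\norm{v_{j+1}}\le(1-a)\kappa+\alpha=\kappa$, and so $\norm{h_j}\le1+\kappa\le B$. The bounds on $v^*$ and $\nabla\Phi$ follow from their formulas.

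The map $y^*$ is $\kappa$-Lipschitz, so $x\mapsto(x,y^*(x))$ is $2\kappa$-Lipschitz. Subtracting the linear systems at two points shows that $v^*$ has Lipschitz constant at most $\kappa(1+\kappa)2\kappa\le4\kappa^3$. Hence the constant of $w^*$ is at most $4\kappa^3+4\kappa^3$, and that of $\nabla\Phi$ is at most $(1+\kappa)2\kappa+4\kappa^3\le8\kappa^3$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:couple}]
Let $d_i=\norm{y_i-y_i'}$ and $d_i'=\norm{v_i-v_i'}$. Each sampled gradient step is a $(1-a)$-contraction in $y$. With Lemma~\ref{lem:basic}, this gives
\[
d_{i+1}\le(1-a)d_i+\alpha D,\qquad d_{i+1}'\le(1-a)d_i'+2\kappa\alpha(D+d_{i+1}).
\]
Since $2\kappa\alpha=2\kappa^2a$ and $(1+a/2)(1-a)\le1-a/2$,
\[
4\kappa^2d_{i+1}+d'_{i+1}\le(1-a/2)(4\kappa^2d_i+d_i')+8\kappa^3aD .
\]
Iterating proves the first claim. The second follows from
$\norm{h_j-h_j'}\le2\kappa(D+d_{j+1})+d'_{j+1}\le2\kappa D+\norm{w_{j+1}-w'_{j+1}}_*$.
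\end{proof}

\section{Proof of Lemma \ref{lem:y}}

\begin{proof}
Let $\varphi(z)=\norm z^{p-2}z$, with $\varphi(0)=0$. We use the inequality \cite[Eq.~(3)]{fhl}
\[
\norm{z+z'}^p\le\norm z^p+p\ip{\varphi(z),z'}+2^{2-p}\norm{z'}^p .
\]
Put $e_j=\tilde y_j-y^*(x)$ and $N_j=\nabla_yG(x,y^*(x);\pi_j)$. Then $e_{j+1}=z_j-\alpha N_j$, where $z_j=e_j-\alpha(\nabla_yG(x,\tilde y_j;\pi_j)-N_j)$. We have $\norm{z_j}\le(1-a)\norm{e_j}$ and $\norm{z_j-e_j}\le\alpha\norm{e_j}$.

The Jacobian of $\varphi$ at $z\ne0$ has norm at most $\norm z^{p-2}$, and $\alpha\le1/2$. Hence $\norm{\varphi(z_j)-\varphi(e_j)}\le2\alpha\norm{e_j}^{p-1}$. Since $N_j$ is centered and independent of $e_j$,
\[
\EE[\norm{e_{j+1}}^p\mid e_j]\le(1-a)\norm{e_j}^p+4\alpha^2\sigma\norm{e_j}^{p-1}+2(\alpha\sigma)^p .
\]
If $\norm{e_j}\ge8\kappa\alpha\sigma$, the middle term is at most $\frac a2\norm{e_j}^p$. Otherwise it is at most $32\kappa\alpha(\alpha\sigma)^p\le16(\alpha\sigma)^p$. Thus
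\[
\EE\norm{e_{j+1}}^p\le(1-a/2)\EE\norm{e_j}^p+18(\alpha\sigma)^p .
\]
As $e_0=0$, we obtain $\EE\norm{e_j}^p\le36(\alpha\sigma)^p/a=36(\kappa\sigma a^\theta)^p$.
\end{proof}

\section{Proof of Lemma \ref{lem:Z}}

\begin{proof}
Write $y^*,v^*$ for the values at $x$. Put $e_j=\tilde y_j-y^*$, $\hat e_j=\min\{\norm{e_j},2\}$, $e_j'=\tilde v_j-v^*$ and $H=\nabla^2_{yy}g(x,y^*)$. For a map $\Psi$, let $[\Psi]_j=\Psi(x,\tilde y_{j+1})-\Psi(x,y^*)$. Define
\[
\varrho_j=[\nabla_yf]_j-[\nabla^2_{yy}g]_j\tilde v_j,\qquad
\varrho_j'=[\nabla_xf]_j-[\nabla^2_{xy}g]_j\tilde v_{j+1}.
\]
Both have norm at most $2\kappa\hat e_{j+1}$. Because the samples are independent and unbiased,
\begin{equation}\label{eq:lin}
\begin{aligned}
e'_{j+1}&=(I-\alpha H)e_j'+\alpha(\varrho_j+\nu_j),\\
\tilde h_j-\nabla\Phi(x)&=-\nabla^2_{xy}g(x,y^*)e'_{j+1}+\varrho_j'+\nu_j',
\end{aligned}
\end{equation}
where $(\nu_j)$ and $(\nu_j')$ are martingale differences bounded by $4\kappa$.

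Unroll the first line from $e_0'=0$, using orthogonality for the $\nu_j$ and Minkowski's inequality for the $\varrho_j$. For $q\in[1,2]$ this gives
\begin{equation}\label{eq:vq}
\norm{e_j'}_{L^q}\le4\kappa^2\sqrt a+2\kappa^2\sup_i\norm{\hat e_i}_{L^q}.
\end{equation}
By Lemma~\ref{lem:y} and $\sqrt a\le\sigma a^\theta$, each of $\kappa^2e_j$, $e_j'$ and $\varrho_j'$ has $L^p$ norm at most $C\kappa^3\sigma a^\theta$. By Doob's inequality, $\max_{j\le n}\frac1n\norm{\sum_{i<j}\nu_i'}$ has $L^2$ norm at most $8\kappa/\sqrt n\le C\kappa\sqrt a$. The bound on $Z$ now follows from the second line of \eqref{eq:lin}.

For the bias, let $\cO(\cdot)$ hide constants that depend on $\kappa$ and $\sigma$. Lemma~\ref{lem:y} gives $\EE\norm{e_j}^r=\cO(\alpha^{r\theta})$, and hence $\EE\hat e_j^2=\cO(\alpha^{r\theta})$. Since $r\theta\le1$, \eqref{eq:vq} gives $\EE\norm{e_j'}^2=\cO(\alpha^{r\theta})$. Next,
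\[
\norm{\nabla_yg(x,y^*+e)-He}\le\min\{\norm e^2,2\norm e\}\le2\norm e^r .
\]
Therefore $\EE e_{j+1}=(I-\alpha H)\EE e_j+\cO(\alpha^{1+r\theta})$, which yields $\EE e_j=\cO(\alpha^{r\theta})$.

Substitute $\tilde v=v^*+e'$ in $\varrho_j$ and $\varrho_j'$. By Assumption~\ref{as:r}, each equals a deterministic bounded linear function of $e_{j+1}$, plus
\[
\cO\big(\norm{e_{j+1}}^r+\hat e_{j+1}(\norm{e_j'}+\norm{e'_{j+1}})\big).
\]
By Cauchy--Schwarz, both have mean $\cO(\alpha^{r\theta})$. Taking expectations in \eqref{eq:lin} gives first $\EE e_j'=\cO(\alpha^{r\theta})$ and then the claim.
\end{proof}

\section{Proof of Lemma \ref{lem:block}}

\begin{proof}
Let $D_t=\max_{j\le n}\norm{x_{tn+j}-X_t}$, so that $D_t\le\lambda(\Gamma_t+E_t)$. Compare block $t$ with its frozen run by Lemma~\ref{lem:couple}, and use $\norm{w^*(X_{t+1})-w^*(X_t)}_*\le8\kappa^3D_t$. This gives
\[
E_t\le R_t+Z_t+\gamma(\Gamma_t+E_t),\qquad R_{t+1}\le\tfrac18R_t+Z_t+\gamma(\Gamma_t+E_t).
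\]
For $\gamma\le1/16$, it follows that
\[
E_t\le2(R_t+Z_t+\gamma\Gamma_t),\qquad R_{t+1}\le\tfrac14R_t+2(Z_t+\gamma\Gamma_t).
\]
Unrolling, we find
\[
\max\{R_t,E_t\}\le16\sum_{i=-1}^t4^{i-t}Z_i+16\gamma\bar\Gamma_t\le2BV_t+16\gamma\bar\Gamma_t .
\]
Together with $E_t\le2B$, this proves \eqref{eq:RE}. Young's convolution inequality gives $\sum\bar\Gamma_t^2\le\frac{16}9\sum\Gamma_t^2$, and so
\begin{equation}\label{eq:E2}
\sum E_t^2\le C\sum(u_t^2+\gamma^2\Gamma_t^2).
\end{equation}
Now $X_{t+1}=X_t-\lambda(\nabla\Phi(X_t)+\bar E_t)$, and $\nabla\Phi$ is $(\gamma/\lambda)$-Lipschitz. Hence
\[
\Phi(X_{t+1})\le\Phi(X_t)-\lambda\Gamma_t^2-\lambda\ip{\nabla\Phi(X_t),\bar E_t}+\lambda\gamma(\Gamma_t^2+E_t^2).
\]
Summing and using \eqref{eq:E2} proves \eqref{eq:desc}. For $k$ in block $t$ we have $\norm{\nabla\Phi(x_k)}\le\Gamma_t+\gamma(\Gamma_t+E_t)$, which proves \eqref{eq:within}.
\end{proof}

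\section{Proofs of Lemmas \ref{lem:log} and \ref{lem:conc}}

\begin{proof}[Proof of Lemma~\ref{lem:log}]
For $U\ge0$, put $\ell=\log(1+U)$ and $q_j=\min\{1,2^{-j}U\}$. Treating $U\le1$ and $U>1$ separately gives
\begin{equation}\label{eq:geo}
\sum_{j\ge0}q_j\le C\ell,\qquad\sum_{j\ge0}q_j^2\le C\min\{\ell,\ell^2\},\qquad\sum_{j\ge0}jq_j\le C\ell^2\ \text{ if }U>1 .
\end{equation}
Assign each $t\in\{0,\dots,T-1\}$ to the largest $i\in\{-1,\dots,t\}$ that maximizes $2^iU_i$. Let $I_i$ be the set of times assigned to $i$. On $I_i$ we have $V_t=2^{i-t}U_i$. For $i\ge0$, a nonempty $I_i$ is an interval that starts at $i$, because an index that wins at time $t$ also wins at all times in $[i,t]$.

Apply the second bound in \eqref{eq:geo} to $\vartheta U_i$ on each $I_i$. Since $\gamma'\min\{\ell,\ell^2\}\le\min\{\ell,\gamma'\ell^2\}$, this proves \eqref{eq:sq}.

For \eqref{eq:cross}, the set $I_{-1}$ contributes at most $CB^2\ell_{-1}$. For $i\ge0$, write $\Gamma_t=\Gamma_i+(\Gamma_t-\Gamma_i)$ on $I_i$. The first part contributes at most $CB\Gamma_i\ell_i$. For the second part we use
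\[
\Gamma_{l+1}-\Gamma_l\le\gamma\min\{B,\Gamma_l+E_l\}.
\]
If $U_i>1$, then $\Gamma_t-\Gamma_i\le B\min\{1,\gamma(t-i)\}$ and \eqref{eq:geo} give
\[
\sum_{t\in I_i}(\Gamma_t-\Gamma_i)u_t\le CB^2\cW_\gamma(U_i).
\]
If $U_i\le1$, then $u_t$ halves at each step in $I_i$, and so
\[
\sum_{t\in I_i}(\Gamma_t-\Gamma_i)u_t\le\gamma\sum_{l\in I_i}(\Gamma_l+E_l)\sum_{t\in I_i,\,t>l}u_t\le\gamma\sum_{l\in I_i}(\Gamma_l+E_l)u_l .
\]
The sets $I_i$ are disjoint, so by \eqref{eq:E2} these last terms total at most $C\gamma\sum(\Gamma_t^2+u_t^2)$. Finally, bound $\gamma\sum u_t^2$ by \eqref{eq:sq} with $(\gamma',\vartheta)=(\gamma,1)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:conc}]
The exponent $\Gamma_t/B\in[0,1]$ is $\cF_t$-measurable. By concavity and \eqref{eq:U},
\[
\EE[e^{\Gamma_t\ell_t/B}\mid\cF_t]=\EE[(1+U_t)^{\Gamma_t/B}\mid\cF_t]\le e^{\bar s\Gamma_t/B}.
\]
Next, $e^z-1\le ze^z$ gives
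\[
e^{\cW_{\gamma'}(U)/2}-1\le\tfrac{\gamma'}2\log^2(1+U)\sqrt{1+U}\le C\gamma'\min\{U,U^2\}\le C\gamma'U^p .
\]
Hence $\EE[e^{\cW_{\gamma'}(\vartheta U_t)/2}\mid\cF_t]\le e^{C\gamma'(\vartheta\bar s)^p}$. In each case, divide the exponential by its bound and multiply over $t$. The product has expectation at most one, and Markov's inequality gives the claim.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}

\begin{proof}
If $K<n$, then $A_K\le B^2\le B^2n/K\le C\kappa^3\Lambda/(\alpha K)$. Otherwise take $T=\lceil K/n\rceil\le2K/n$. By \eqref{eq:RE},
\[
-\sum\ip{\nabla\Phi(X_t),\bar E_t}\le\sum\Gamma_tu_t+C\gamma\sum\Gamma_t^2 .
\]
Insert this into \eqref{eq:desc} and apply Lemma~\ref{lem:log} with $(\gamma',\vartheta)=(\gamma,1)$. For small $c_0$, the terms $C\gamma\sum\Gamma_t^2$ are absorbed on the left. On every path, therefore,
\[
\sum(\Gamma_t^2+\gamma u_t^2)\le C\Big(\frac\Delta\lambda+B\sum\Gamma_t\ell_t+B^2\ell_{-1}+B^2\sum\cW_\gamma(U_t)\Big).
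\]
We have $U_{-1}\le16+32\kappa\norm{y_0-y^*(x_0)}$, so $\ell_{-1}\le C\Lambda$. Apply both parts of Lemma~\ref{lem:conc} at level $\delta/2$, and absorb the term $CB\bar s\sum\Gamma_t$ by Young's inequality. With probability at least $1-\delta$,
\[
\sum(\Gamma_t^2+\gamma u_t^2)\le C\Big(\frac\Delta\lambda+TB^2(\bar s^2+\gamma\bar s^{\,p})+B^2\Lambda\Big).
\]
Multiply by $n/K$ and use \eqref{eq:within}. The theorem follows from
\[
B^2\bar s^2\le C\kappa^6\sigma^2a^{2\theta},\qquad B^2\gamma\bar s^{\,p}\le C\kappa^{7+p}\sigma^p\beta\alpha^{p-2},\qquad B^2n\le C\kappa^3/\alpha .\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{thm:smooth}}

\begin{proof}
As before, we may assume $K\ge n$ and take $T=\lceil K/n\rceil$. Let $m=\lceil\log_8(1/\gamma)\rceil\le C\log(\alpha/\beta)$. The product $\gamma m$ is as small as we wish when $c_0$ is small. Let $b=C_{\kappa,\sigma}\alpha^{r\theta}$ be the bias bound of Lemma~\ref{lem:Z}. We estimate the inner products in \eqref{eq:desc} differently. Those with $t<m$ contribute at most $2mB^2$.

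For $t\ge m$, start the frozen run at $X_{t-m}$ at the beginning of block $t-m$, with the samples of the algorithm. Let $\tilde E_t$ be the average of $\tilde h-\nabla\Phi(X_{t-m})$ over block $t$, and put $S_t=\sum_{l=t-m}^t(\Gamma_l+E_l)$. During these blocks, $x_k$ stays within $\lambda S_t$ of $X_{t-m}$. Lemmas~\ref{lem:basic} and~\ref{lem:couple}, with $8^{-m}\le\gamma$, give
\[
\norm{\nabla\Phi(X_t)-\nabla\Phi(X_{t-m})}\le\gamma S_t,\qquad
\norm{\bar E_t-\tilde E_t}\le\min\{2B,\gamma R_{t-m}\}+2\gamma S_t .
\]
With $N_t=-\ip{\nabla\Phi(X_{t-m}),\tilde E_t}$, it follows that
\[
-\ip{\nabla\Phi(X_t),\bar E_t}\le N_t+\Gamma_{t-m}\min\{2B,\gamma R_{t-m}\}+2\gamma S_t(\Gamma_{t-m}+E_t).
\]
Sum over $m\le t<T$. By \eqref{eq:E2}, the third terms total at most $C\gamma m\sum(\Gamma_t^2+u_t^2)$. By \eqref{eq:RE}, the second terms total at most
\[
(\tfrac18+C\gamma)\sum\Gamma_t^2+8B^2\sum\min\{1,\gamma V_t\}^2 .
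\]

The variable $N_t$ is $\cF_{t+1}$-measurable, with $|N_t|\le2B\Gamma_{t-m}$ and $\EE[N_t\mid\cF_{t-m}]\le b\Gamma_{t-m}$. By Hoeffding's lemma,
\[
M_t=\frac{N_t-b\Gamma_{t-m}-\Gamma_{t-m}^2/8}{16B^2}\quad\text{satisfies}\quad\EE[e^{M_t}\mid\cF_{t-m}]\le1 .
\]
The product of the $e^{M_t}$ over one residue class modulo $m+1$ thus has expectation at most one. H\"older's inequality across the classes gives $\EE\exp(\frac1{m+1}\sum_{m\le t<T}M_t)\le1$. Hence, with probability at least $1-\delta/3$,
\[
\sum_{m\le t<T}N_t\le\tfrac14\sum\Gamma_t^2+2b^2T+16(m+1)B^2\log(3/\delta).
\]

Apply \eqref{eq:sq} and Lemma~\ref{lem:conc} at level $\delta/3$, once with $(\gamma',\vartheta)=(\gamma m,1)$ and once with $(\gamma',\vartheta)=(1,\gamma)$. Substituting all these bounds into \eqref{eq:desc} gives, with probability at least $1-\delta$,
\[
\sum(\Gamma_t^2+\gamma u_t^2)\le C\Big(\frac\Delta\lambda+Tb^2+TB^2\gamma m\bar s^{\,p}+mB^2\Lambda\Big).
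\]
We conclude with \eqref{eq:within}, as in the proof of Theorem~\ref{thm:main}.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

All hard instances have $G(x,y;\zeta)=\frac12\norm y^2-\ip{\zeta,y}$ with $\EE\zeta=0$, and a deterministic $F\ge0$. Then $y^*=0$ and $\Phi=F(\cdot,0)$. For every $\eta$, the iteration is
\[
y_{k+1}=(1-\alpha)y_k+\alpha\pi_k,\qquad x_{k+1}=x_k-\beta\nabla_xF(x_k,y_{k+1}).
\]
It suffices to verify the assumptions on $F$ up to an absolute factor. Indeed, dividing $F$ by that factor only decreases the effective $\beta$ and rescales $\epsilon$, both by constants. We use $(1-z)^j\ge4^{-zj}$ for $z\in[0,1/2]$ without comment.

Fix bounded, nonnegative, smooth functions on $\R$ with bounded derivatives such that:
\begin{itemize}
\item $\phi(z)=z^2/2$ on $[0,1]$;
\item $\chi(z)=4-z$ on $[0,3]$;
\item $\psi$ is nondecreasing, equals $0$ on $(-\infty,1/2]$, and equals $1$ on $[1,\infty)$.
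\end{itemize}

\begin{proof}
For $s\in(0,1]$, consider the scalar instance
\[
F(x,y)=\phi(x)+s^{1+r}\chi(x/s)\psi(y/s),\qquad x_0=s^r .
\]
Its first two derivatives are bounded uniformly in $s$. The difference $\nabla F(x,y)-\nabla F(x,0)$ vanishes for $|y|\le s/2$ and has norm at most $Cs^r$ otherwise. So Assumption~\ref{as:r} holds with $\mathcal L=0$, up to an absolute factor.

We have $\Phi=\phi$. With $\bar x_k=x_k/s^r$ and $\psi_k=\psi(y_{k+1}/s)$, induction gives
\begin{equation}\label{eq:filter}
\bar x_{k+1}=(1-\beta)\bar x_k+\beta\psi_k\in[0,1],\qquad\Phi'(x_k)=s^r\bar x_k .
\end{equation}
Write $\underline\beta=\min\{\alpha,\beta\}$.

\emph{Step 1: no noise.} Take $s=1/4$, $y_0=1$ and $\zeta=0$. Then $\bar x_k=1$ for $k\le1/\alpha$, and $\bar x_k\ge(1-\beta)^k\ge1/4$ for $k\le1/\beta$. Hence $A_K\ge c\min\{1,1/(\underline\beta K)\}$. For small $\epsilon$ this forces
\begin{equation}\label{eq:slow}
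\underline\beta K\ge\frac c\epsilon,\qquad\text{and so}\qquad K^{p-1}=\frac{(\alpha K)^p}{\alpha^pK}\ge\frac{c\,\epsilon^{-p}}{\alpha^pK}.
\end{equation}
In particular, $\underline\beta K$ exceeds any given absolute constant once $\epsilon_p$ is small.

\emph{The noise.} In the remaining steps, $y_0=0$ and $\zeta=(sJ/\alpha)(\iota-q)$, where $\iota$ is Bernoulli$(q)$. We always choose
\[
Jq\le\alpha,\qquad 2q(sJ/\alpha)^p\le1 .
\]
The second condition ensures $\EE|\zeta|^p\le1$. Call step $i$ a \emph{jump} if $\iota_i=1$. The variable $Y_k=y_k/s+Jq/\alpha$ is nonnegative and satisfies $Y_{k+1}=(1-\alpha)Y_k+J\iota_k$. Since $y_k/s\ge Y_k-1$, a jump at step $i$ forces
\begin{equation}\label{eq:tau}
\psi_k=1\quad\text{for }0\le k-i\le\tau:=\alpha^{-1}\log_4(J/2).
\end{equation}

In Steps 2 and 3, take $J=128$, so that $\tau=3/\alpha$. Cut time into windows of length $n_0=\lceil1/\alpha\rceil\le\tau/2$. Call a window \emph{active} if the preceding one contains a jump; then $\psi_k=1$ throughout it. Windows after the first are active independently, each with probability at least $qn_0/2$.

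The number of active windows contained in $[0,K/2)$ is thus binomial with mean at least $qK/8$. If $qK\ge8$, the Paley--Zygmund inequality shows that this number is at least $qK/16$ with probability at least $1/8>\delta$. Call this event $\mathcal A$.

\emph{Step 2: frequent small jumps.} Take $s=\alpha^\theta/J$ and $q=\alpha/J$. Then $qK\ge8$ by \eqref{eq:slow}. On $\mathcal A$, \eqref{eq:filter} gives
\[
\sum_{k<K}\bar x_k\ge\frac12\sum_{k<K/2}\psi_k\ge cK ,
\]
so $A_K\ge c\alpha^{2r\theta}$. Therefore
\begin{equation}\label{eq:bias}
\alpha^{2r\theta}\le C\epsilon .
\end{equation}

\emph{Step 3: jumps of unit size.} Take $s=1/J$ and $q=\alpha^p/J$. If $qK<8$, then \eqref{eq:slow} gives $K\ge c_p\epsilon^{-p/(p-1)}$. This implies the bound for $\beta\ge\lambda_0\alpha$. It also dominates the first term of $K_r$, because $\frac p{p-1}=2+\frac{2-p}{p-1}$ and $p\le2r$.

Suppose instead that $qK\ge8$. By linearity of \eqref{eq:filter}, $\bar x_k$ is at least the sum of the responses to the individual active windows. These are nonnegative, so $\bar x_k^2$ is at least the sum of their squares. A response equals $1-(1-\beta)^j$ after $j$ steps of its window.
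\begin{itemize}
\item If $\beta\le\alpha$, it stays above $c\beta/\alpha$ for $1/\beta$ steps after the window.
\item If $\beta>\alpha$, it is above $c$ during the second half of the window.
\end{itemize}
In both cases, an active window in $[0,K/2)$ contributes at least $c\underline\beta/\alpha^2$ to $\sum_{k<K}\bar x_k^2$. On $\mathcal A$ we get $A_K\ge c\underline\beta\alpha^{p-2}$, and hence $\underline\beta\alpha^{p-2}\le C\epsilon$. With \eqref{eq:slow} and \eqref{eq:bias},
\[
K\ge c\,\epsilon^{-2}\alpha^{p-2}\ge c_p\epsilon^{-2-\frac{2-p}{2r\theta}},
\]
which is the first term of $K_r$. If $\beta\ge\lambda_0\alpha$, then also $\lambda_0\alpha^{p-1}\le C\epsilon$. Together with $K\ge c/(\alpha\epsilon)$, this gives the last claim of the theorem.

\emph{Step 4: one very large jump.} If $\alpha^pK<32\sqrt\delta$, then \eqref{eq:slow} gives $K\ge c_p\epsilon^{-p/(p-1)}\delta^{-1/2}$, which dominates the second term of $K_r$. Otherwise take
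\[
s=1,\qquad q=4\delta/K,\qquad J=\alpha(2q)^{-1/p}\ge2\delta^{-1/4}.
\]
Then $\tau\ge c\log(1/\delta)/\alpha$. We claim that $K\ge c\tau/\epsilon$. If $\tau\le8/\beta$, this follows from \eqref{eq:slow}, so suppose $\tau>8/\beta$.

A jump occurs at some $i<K/2$ with probability at least $1-e^{-2\delta}>\delta$. By \eqref{eq:filter} and \eqref{eq:tau}, we then have $\bar x_k\ge1/2$ for $1/\beta\le k-i\le\min\{\tau,K/4\}$. So $A_K\ge c\min\{\tau/K,1\}$, which proves the claim. With \eqref{eq:bias}, it gives $K\ge c_p\epsilon^{-1-1/(2r\theta)}\log(1/\delta)$, the second term of $K_r$.
\end{proof}

\section{Proof of Theorem \ref{thm:best}}

\begin{proof}
We keep the conventions of Appendix~\ref{app:lower}. Fix $c_1\in(0,1/8]$ with $c_1\sup\psi'\le1/2$, and set
\[
\omega=\epsilon^{(2-p)/2},\qquad\beta_*=\omega\,\epsilon^{1/(2\theta)},\qquad W=\frac{c_1}{16\sqrt\epsilon},\qquad N=\frac{W^2}{c_1\beta}=\frac{c_1}{256\beta\epsilon}.
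\]
The hypothesis reads $K\le c_p/(\epsilon\beta_*)$, so $K$ is at most polynomial in $1/\epsilon$. Note also that $\beta_*^{p-1}\omega^{2-p}=\epsilon$. We choose a large $Q$ depending on $p$, then $c_p$, and finally $\epsilon_p$. In particular, $W\ge1$ and $N\ge2n_0$.

\emph{Case 1: $\beta\le Q\beta_*$.} For small $c_p$ we have $K\le N$. Take $F=c_1\phi(x/W)$, $x_0=W$ and no noise. For $k\le N$, we have $x_k=W(1-1/N)^k\ge W/4$. Hence $\Phi'(x_k)\ge c_1/(4W)=4\sqrt\epsilon$.

\emph{Case 2: $\beta>Q\beta_*$ and $\beta/\alpha\le\sqrt Q\,\omega$.} Then $\alpha^\theta\ge Q^{\theta/2}\sqrt\epsilon$. Use the instance of Step 2 above with $r=1$. For $k\le1/\beta$ we have $\bar x_k\ge1/4$. For larger $k$, \eqref{eq:filter} shows that $\bar x_k$ is at least $\beta n_0/4$ times the number of active windows in $[k-1/\beta,k)$. This number is binomial with mean at least $c\alpha/\beta$.

By Chernoff's bound, $\bar x_k\ge c$ for all $k<K$, except with probability $Ke^{-c\alpha/\beta}$. This probability tends to zero with $\epsilon$, because $p<2$. For large $Q$ we conclude that $\Phi'(x_k)\ge c\alpha^\theta>\sqrt\epsilon$ for all $k<K$.

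\emph{Case 3: $\beta>Q\beta_*$ and $\beta/\alpha>\sqrt Q\,\omega$.} In this case each jump will lift a fresh coordinate onto a long, shallow slope. Put $s=\omega\alpha/\beta\in[\omega,Q^{-1/2}]$ and $d=10K^2$. For $x=(b_0,z_1,b_1,\dots,z_d,b_d)$ and $y=(y^1,\dots,y^d)$, define
\[
S(x,y)=c_1\phi\Big(\frac{b_0}W\Big)+\sum_{i=1}^d\left[c_1\omega^2\psi\Big(\frac{2z_i}\omega\Big)\phi\Big(\frac{b_i}{\omega W}\Big)+s^2\chi\Big(\frac{z_i}s\Big)\psi\Big(\frac{y^i}s\Big)\right].
\]
The Hessian of $S$ is block diagonal and bounded by an absolute constant. Since $S\ge0$, this implies $\norm{\nabla S}^2\le CS$. Let $F=\Xi(S)$, where $\Xi$ is smooth and nondecreasing, is the identity on $[0,1]$, and is constant on $[2,\infty)$. Then $F$, $\nabla F$ and $\nabla^2F$ are bounded by absolute constants. Start from $b_0=W$, $b_i=\omega W$, $z_i=0$ and $y=0$.

Let $q=1/(N\omega^2)\le C\epsilon^{p-1}$. The noise $\zeta$ is $\pm4s/\alpha$ times a uniformly random coordinate vector, with probability $q$ for each sign, and is zero otherwise. For large $Q$,
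\[
\EE\norm\zeta^p=2q(4\omega/\beta)^p\le\frac{C\epsilon}{\beta^{p-1}\omega^{2-p}}\le CQ^{1-p}\le1 .
\]
A \emph{jump} is now a step with positive sign. With probability at least $1/2$, the following three events all hold, where intervals start in $[0,K]$.
\begin{enumerate}
\item[(i)] No coordinate receives noise twice in the first $K$ steps. This fails with probability at most $K^2/d=1/10$.
\item[(ii)] Every interval of length $N/2$ contains between $1/(4\omega^2)$ and $1/\omega^2$ jumps. By Chernoff's bound, this fails with probability at most $CKe^{-c/\omega^2}$.
\item[(iii)] Every interval of length $3/\alpha$ contains fewer than $t_0=1/(16s^2)\ge Q/16$ jumps. The mean count is at most $4q/\alpha\le C(\epsilon\alpha/\beta)t_0\le C\epsilon^{p/2}t_0$. So this fails with probability at most $CK(C\epsilon^{p/2})^{Q/16}$, which tends to zero for large $Q$.
\end{enumerate}

Work on these events, and first run the iteration with $S$ in place of $F$. The pair $(z_i,b_i)$ does not move until coordinate $i$ jumps. Define its age at step $k$ as $k$ minus the time of that jump. At age $j$ we have $y^i_{k+1}=4s(1-\alpha)^j$. Thus $\psi(y^i_{k+1}/s)$ equals one for at least $n_0$ steps and is nonzero for at most $3/\alpha$ steps.

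During the first $n_0$ steps, the second term in the bracket increases $z_i$ by $\beta s$ per step. The first term decreases it by at most $\beta\omega/2\le\beta s/2$. Hence $z_i\ge\omega/2$ at age $n_0$, and from then on the first term does not move $z_i$. Throughout, $0\le z_i\le3\beta s/\alpha\le3s$, so $\chi$ is evaluated only where it is affine.

The variable $b_i$ is multiplied at each step by $1-\psi(2z_i/\omega)/N$. This factor equals $1-1/N$ from age $n_0\le N/2$ on. At ages in $[N/2,N]$ we therefore have $b_i\ge\omega W/4$ and $\partial_{b_i}S\ge c_1\omega/(4W)$. By (ii), for $N\le k<K$,
\[
\norm{\nabla_xS(x_k,0)}^2\ge\frac1{4\omega^2}\cdot\frac{c_1^2\omega^2}{16W^2}=4\epsilon .
\]
For $k\le N$, the coordinate $b_0$ alone contributes $16\epsilon$, as in Case 1.

It remains to check that the cutoff $\Xi$ is never reached. At ages in $[lN/2,(l+1)N/2)$, the first term in the bracket is at most $\frac12c_1\omega^2\min\{1,e^{1-l}\}$. By (ii), these terms and the $b_0$ term total at most $2c_1\le1/4$. By (iii), the second terms total at most $4s^2t_0=1/4$. Hence
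\[
S(x_k,0)\le S(x_k,y_{k+1})\le1/2\qquad\text{for all }k<K .
\]
By induction, the iterations for $S$ and $F$ coincide, and $\nabla\Phi(x_k)=\nabla_xS(x_k,0)$.
\end{proof}

\section{Discussions of Related Work}\label{app:table}

Table~\ref{tab} lists the results closest to ours. The other assumptions vary between rows. In particular, SLIP allows unbounded upper-level smoothness, and N$^2$SBA needs neither Hessians nor sample-wise regularity.

\begin{table}[h]
\centering\footnotesize
\caption{Oracle complexity for $\norm{\nabla\Phi}^2\le\epsilon$. Logarithmic factors in $1/\epsilon$ and $1/\delta$ are omitted, as is the dependence on $\kappa$ where it is not shown.}\label{tab}
\begin{tabular}{lllll}
\toprule
Algorithm & Lower-level noise & Safeguards & Guarantee & Complexity\\
\midrule
stocBiO, AmIGO \cite{jyl,am} & variance & none & expectation & $\kappa^9\epsilon^{-2}$\\
SSAID \cite{zhou} & variance & none & expectation & $\kappa^{14}\epsilon^{-2}$\\
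SLIP \cite{slip} & sub-Gaussian & normalization & high probability & $\epsilon^{-2}$\\
N$^2$SBA \cite{liuluo} & $p$-th moment & clipping, normalization & high probability & $\epsilon^{-2-\frac1{p-1}}$\\
\midrule
SSAID, Corollary~\ref{cor} & variance & none & high probability & $\kappa^9\epsilon^{-2}$\\
SSAID, fixed $\beta/\alpha$ & $p$-th moment & none & high probability & $\epsilon^{-2-\frac{2-p}{p-1}}$\\
SSAID, Corollary~\ref{cor} & $p$-th moment & none & high probability & $\epsilon^{-2-\frac{p(2-p)}{2(p-1)}}$\\
SSAID, Theorem~\ref{thm:smooth}, $r=p$ & $p$-th moment & none & high probability & $\epsilon^{-2-\frac{2-p}{2(p-1)}}$\\
\bottomrule
\end{tabular}
\end{table}

\end{document}
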